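# Provably Exact and Near-Optimal Sampling-Based Solutions for Stochastic Programs that Lie Above a Cone

Claude

*Autonomous unpublished manuscript*

Levi, Roundy and Shmoys showed that when a convex cost in $m$ variables lies above a cone, any point with a small subgradient has a small relative error. We ask how many samples are needed to reach relative error $\epsilon$ under this hypothesis alone. The apex of the cone is unknown, the feasible region may be unbounded, and the optimal cost may be zero.

Let $\kappa$ be the ratio of the Lipschitz constant to the slope of the cone. For a fixed confidence level, we show that $O(\kappa^2(\log m+\epsilon^{-2}))$ samples suffice. No algorithm can improve on this, except possibly by a factor of $\log\kappa$ in the first term. The main step is a new bound for the ordinary sample average approximation: it returns a sharp minimizer *exactly* after $O(\kappa^2\log m)$ samples, whereas the classical bound is linear in $m$.

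*Key words:* Sampling; Sample average approximation; Sharp minima; Relative error; Nonparametric

*MSC2020 Subject Classification:* Primary: 90C15; Secondary: 90B05, 90C25

---

**1. Introduction** We study the minimization of an expected cost $f(y)=E[F(y,D)]$ over a closed convex set $Y\subseteq\mathbb R^m$. The scenario cost $F(\cdot,D)$ is known, convex and $L$-Lipschitz in the Euclidean norm. The distribution of $D$ is available only through independent samples. We want a solution whose expected cost is at most $1+\epsilon$ times the optimal cost $f^*$, using a number of samples that does not depend on the distribution.

Levi, Roundy and Shmoys [14] obtained such guarantees for single-item inventory models, and ended their paper with a lemma intended for models with many variables. Suppose that $f$ lies above a cone, that is,

$$f(y)\ge\lambda\|y-c\|\qquad\text{for all } y\in Y. \tag{1}$$

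Their Lemma 5.1 says that a point with a subgradient of norm at most $\epsilon\lambda/3$ then has relative error at most $\epsilon$. They place the apex $c$ at the origin, which is harmless for that statement. An algorithm, however, does not know $c$; in their own application it is the mean demand.

Condition (1) typically comes from Jensen's inequality. For example, let $m$ items have random demands $d$ and random yields in $[0,1]$, collected in a diagonal matrix $A$, and let the cost be $\|Ay-d\|$. If every mean yield is at least $\lambda$, then (1) holds with $L=1$. A single scenario may nevertheless be flat in many directions, and say nothing about where to order in those directions.

In this paper we determine, up to a factor of $\log\kappa$, how many samples condition (1) requires, where $\kappa=L/\lambda$. The difficulty is already visible when $f^*=0$. A relative guarantee then forces the algorithm to return the minimizer itself, so fast convergence to the minimizer is not enough.

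We begin with the *sample average approximation* (SAA). A minimizer $y^*$ is called *sharp* if $f(y)-f^*\ge\lambda\|y-y^*\|$ on $Y$. We prove that after $O(\kappa^2\log(m/\delta))$ samples, a sharp minimizer is the unique SAA solution with probability at least $1-\delta$ (Theorem 2.1). No smoothness, polyhedral structure or finite support is assumed. Under (1) with $f^*>0$, the same argument locates the minimizer roughly. However, SAA may then need $\Omega(m)$ samples to achieve any constant ratio (Theorem 2.2).

We therefore correct the SAA solution by solving $O(\log\log m)$ further convex programs and making one pass of stochastic subgradient descent. For a fixed confidence level, this gives relative error $\epsilon$ from $O(\kappa^2(\log m+\epsilon^{-2}))$ samples (Theorem 3.1 and Corollary 3.1). We also show that every algorithm needs $\Omega(\kappa^2(\log m/\log\kappa+\epsilon^{-2}))$ samples (Theorem 4.1). For fixed $\kappa$, the answer is thus $\Theta(\log m+\epsilon^{-2})$.

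The analysis does not approximate $f$ uniformly, which would cost a number of samples linear in $m$. Instead, it selects one affine minorant from each sampled cost so that the slopes average to a prescribed vector. Each half of the sample is used to cancel the noise of the other half. The error of the selection decreases exponentially in the sample size, and only $2m$ prescribed vectors are needed.

We now turn to earlier work. Exact convergence of SAA at sharp minima was established by Shapiro and Homem-de-Mello [18] and quantified further by Shapiro, Homem-de-Mello and Kim [19]. The known bounds control the sample cost separately in a finite set of directions. For general convex costs this gives $O(\kappa^2(m\log\kappa+\log(1/\delta)))$ samples; see [17, Section 5.3]. For costs of the special form $\|A(y-y^*)\|$, a logarithmic bound follows from matrix Chernoff inequalities [21]. We know of no previous bound sublinear in $m$ for general convex costs, for SAA or for any other method.

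Distribution-free relative errors have been studied for single-item inventory models [5, 13, 14] and for two-stage programs with bounded inflation [4]. For additive errors on a bounded region, stochastic subgradient descent needs no dependence on $m$ [16], while SAA needs linear dependence [3, 7]. Restarted subgradient methods converge linearly at sharp minima [6, 23]. Their sample size grows with the logarithm of the ratio of the initial error to the final error, and under (1) this ratio is unbounded. Lawrence et al. [12] remove the need to know the initial distance to the optimum, with an error proportional to that distance. Our last step uses their method.

One could instead follow [14] and look for a small subgradient. Foster et al. [8] do this with a sample size that depends on smoothness. Without smoothness, empirical subdifferentials need not converge uniformly once $m\ge2$ [20]. Areces, Duchi and Sommers [1, 2] treat the nonsmooth case by randomization. They also prove a lower bound that grows with $\log m$, using scenarios that reveal random coordinates of the minimizer. For fixed $\kappa$, their instance already forces $\log m$ samples in our problem. We replace it by a construction in an exterior power to obtain the nearly quadratic dependence on $\kappa$.

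Two further ideas are borrowed. Building an approximate optimality certificate from independent samples, with a geometrically shrinking residual, is the principle of Gross's golfing scheme [9]. Separating the linear noise at the optimum from a nonnegative remainder is also the starting point of [3].

Section 2 analyzes SAA, and Section 3 develops the corrected algorithm. Section 4 contains the lower bounds. Section 5 extends the exactness theorem to other norms.

**2. Sample Average Approximation** We scale costs so that $L=1$, and assume that $0<\lambda=1/\kappa\le1$ and $m\ge2$. The function $F(\cdot,D)$ is convex and $1$-Lipschitz on $\mathbb R^m$, and $F(y,\cdot)$ is integrable. Given samples $D^1,\dots,D^N$, the SAA problem is to minimize

$$\hat f(y)=\frac1N\sum_{i=1}^N F(y,D^i)$$

over $Y$. The following definition covers both sharp minima and condition (1).

**Definition 2.1** *The problem is* $(\lambda,\Delta)$-conic *if $f$ has a minimizer $y^*$ over $Y$ such that $f(y)-f^*\ge\lambda\|y-y^*\|-\Delta$ for all $y\in Y$.*

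A sharp minimum is the case $\Delta=0$. Under (1), a minimizer exists and satisfies $\lambda\|y^*-c\|\le f^*$, so the problem is $(\lambda,2f^*)$-conic. Our algorithms do not need to know $\Delta$.

Throughout Sections 2 and 3 the problem is $(\lambda,\Delta)$-conic, and we write

$$\mu=\frac{\lambda}{100},\qquad \rho=\frac{\Delta}{\mu},\qquad \theta_N=\exp\Big(-\frac{N\mu^2}{32}\Big).$$

We have not tried to optimize constants. We shall use two standard facts.

**Fact 2.1** *(i) (Azuma–Hoeffding [10].) Let $X_1,\dots,X_n$ be an adapted sequence with values in an interval of length $\ell$. The probability that $\sum_i X_i$ exceeds the sum of the conditional means by $t$ or more is at most $\exp(-2t^2/(n\ell^2))$. The same holds for the lower tail.*

*(ii) (Pinelis [15, Theorem 3.5].) If $\xi_1,\dots,\xi_n$ are independent mean-zero vectors with $\|\xi_i\|\le2$, then $Pr(\|\sum_i\xi_i\|\ge t)\le2\exp(-t^2/(8n))$.*

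**Fact 2.2** *Suppose that $x$ minimizes $f(y)-\langle w,y\rangle$ over $Y$. Then there is a random vector $\xi(D)$, with mean zero and norm at most $2$, such that almost surely*

$$F(y,D)\ge F(x,D)+\langle w+\xi(D),\,y-x\rangle\qquad\text{for all }y\in Y.$$

To verify Fact 2.2, choose $r\in\partial f(x)$ with $\langle r-w,y-x\rangle\ge0$ on $Y$. Expectation commutes with the convex subdifferential [17, Chapter 7], so $r=E[g(D)]$ for a measurable $g(D)\in\partial F(x,D)$. Take $\xi=g-r$.

**2.1 Affine Minorants of the Sample Cost** Fix a finite set $U$ of unit vectors such that every unit vector is within distance $1/2$ of $U$. The first lemma shows that each scenario has a family of affine minorants whose slope can be steered, on average, in any direction of $U$.

LEMMA 2.1 *There are random vectors $\xi_0(D)$ and $k_u(D)$, and random numbers $\beta_u(D)$, for $u\in U$, with the following properties.*

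*(i) $E[\xi_0]=0$, $\|\xi_0\|\le2$, $E[k_u]=\lambda u/2$ and $\|k_u\|\le5$.*

*(ii) $0\le\beta_u\le7\Delta/\lambda$ and $E[\beta_u]\le\Delta$.*

*(iii) Almost surely, for all $u\in U$, $s\in[0,1]$ and $y\in Y$,*

$$F(y,D)-F(y^*,D)\ge\langle\xi_0(D)+s\,k_u(D),\,y-y^*\rangle-\beta_u(D).$$

PROOF. Translate so that $y^*=0$, and put $G(y)=F(y,D)-F(0,D)$. Fact 2.2 with $w=0$ gives $\xi_0$ such that $G(y)\ge\langle\xi_0,y\rangle$ on $Y$.

By Definition 2.1, the function $f(y)-\frac\lambda2\langle u,y\rangle$ attains its minimum over $Y$ at some $y_u$, and

$$\lambda\|y_u\|-\Delta\le f(y_u)-f^*\le\tfrac\lambda2\|y_u\|.$$

Hence $\|y_u\|\le2\Delta/\lambda$. Fact 2.2 at $y_u$ gives $\xi_u$ such that, on $Y$,

$$G(y)\ge\langle\tfrac\lambda2u+\xi_u,y\rangle-\beta_u,\qquad\text{where }\ \beta_u=\langle\tfrac\lambda2u+\xi_u,y_u\rangle-G(y_u).$$

Taking $y=0$ shows that $\beta_u\ge0$. Moreover, $\beta_u\le\frac72\|y_u\|\le7\Delta/\lambda$ and $E[\beta_u]\le\frac\lambda2\|y_u\|\le\Delta$.

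Set $k_u=\frac\lambda2u+\xi_u-\xi_0$, which satisfies (i). Combining the two minorants of $G$ with weights $1-s$ and $s$ gives (iii). □

Next we show that the vectors $k_u$ can be combined to reach a fixed target with exponentially small error.

LEMMA 2.2 *Let $z_0$ be a fixed vector with $\|z_0\|\le N\mu$, and take $n\ge N/3$ independent samples. With probability at least $1-2\theta_N$, there are $s_i\in[0,1]$ and $u_i\in U$ such that*

$$\Big\|z_0-\sum_{i=1}^n s_ik_{u_i}(D^i)\Big\|\le N\mu\,\theta_N\qquad\text{and}\qquad\sum_{i=1}^n\beta_{u_i}(D^i)\le2n\Delta.$$

PROOF. Let $a=200/\lambda$. We define residuals $z_i$ recursively and write $r_i=\|z_i\|$. Let $j_i=z_{i-1}/r_{i-1}$, or a fixed unit vector if $r_{i-1}=0$. Let $u_i$ be the first element of $U$ within distance $1/2$ of $j_i$, and set

$$s_i=\frac{r_{i-1}}{r_{i-1}+a},\qquad z_i=z_{i-1}-s_ik_{u_i}(D^i).$$

Both $j_i$ and $u_i$ are determined by $D^1,\dots,D^{i-1}$. Thus $X_i=\langle k_{u_i}(D^i),j_i\rangle$ lies in $[-5,5]$ and has conditional mean at least $\lambda/4$. By Fact 2.1(i),

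$$\sum_{i=1}^nX_i\ge\frac{3n\lambda}{16} \tag{2}$$

except with probability $\exp(-n\lambda^2/12800)\le\theta_N$. Likewise, $\sum_i\beta_{u_i}(D^i)\le2n\Delta$ except with probability $\exp(-2n\lambda^2/49)\le\theta_N$. (If $\Delta=0$, this inequality always holds.)

It remains to bound $r_n$ under (2). We may assume that $r_n>0$, in which case every $r_i$ is positive. The function $\psi(r)=r+a\log r$ is concave, and $\psi'(r_{i-1})=1/s_i$. Also,

$$r_i^2\le r_{i-1}^2-2r_{i-1}s_iX_i+25s_i^2. \tag{3}$$

Therefore

$$\psi(r_i)-\psi(r_{i-1})\le\frac{r_i-r_{i-1}}{s_i}\le\frac{r_i^2-r_{i-1}^2}{2r_{i-1}s_i}\le-X_i+\frac{25}{2(r_{i-1}+a)}\le-X_i+\frac\lambda{16}.$$

Summing and using (2), we get $\psi(r_n)-\psi(r_0)\le-n\lambda/8$. Hence

$$a\log\frac{r_n}{r_0}\le r_0-\frac{n\lambda}8\le\frac{N\lambda}{100}-\frac{N\lambda}{24}\le-\frac{N\lambda}{32}.$$

We conclude that $r_n\le r_0\exp(-N\lambda^2/6400)\le N\mu\,\theta_N$. □

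The target that we actually need includes the noise $\sum_i\xi_0(D^i)$, so it depends on the sample. However, the corrections $s_ik_{u_i}$ bring no further terms $\xi_0$ with them. This allows two halves of the sample to correct each other.

LEMMA 2.3 *Let $N\ge2$, and let $v$ be a fixed vector with $\|v\|\le\mu$. With probability at least $1-8\theta_N$,*

$$\hat f(y)-\hat f(y^*)\ge\langle v,y-y^*\rangle-2\mu\theta_N\|y-y^*\|-2\Delta\qquad\text{for all }y\in Y.$$

PROOF. Partition the indices into fixed sets $I_1$ and $I_2$, each of size at least $N/3$. By Fact 2.1(ii), the vector

$$z_0=\frac N2v-\sum_{i\in I_1}\xi_0(D^i)$$

has norm at most $N\mu$, except with probability $2\theta_N$. It is independent of the samples in $I_2$. Condition on it, and apply Lemma 2.2 to those samples. Then repeat the argument with $I_1$ and $I_2$ exchanged. By the union bound, both constructions succeed with probability at least $1-8\theta_N$.

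Every index now has exactly one pair $(s_i,u_i)$. Adding the two residuals gives

$$\Big\|Nv-\sum_{i=1}^N\big(\xi_0(D^i)+s_ik_{u_i}(D^i)\big)\Big\|\le2N\mu\theta_N,\qquad\sum_{i=1}^N\beta_{u_i}(D^i)\le2N\Delta.$$

The lemma follows by averaging the inequalities of Lemma 2.1(iii). □

**2.2 Exact Solutions** We can now prove the first main result.

THEOREM 2.1 *Let the problem be $(\lambda,\Delta)$-conic, let $0<\delta<1$, and suppose that $N\ge32\mu^{-2}\log(16m/\delta)$. With probability at least $1-\delta$, the SAA problem has a solution, and every solution is within distance $4\sqrt m\,\rho$ of $y^*$. In particular, a sharp minimizer is the unique SAA solution with probability at least $1-\delta$ after $O(\kappa^2\log(m/\delta))$ samples.*

PROOF. We have $\theta_N\le\delta/(16m)$. Apply Lemma 2.3 to the $2m$ vectors $\pm\mu e_l$, where $e_1,\dots,e_m$ are the coordinate vectors. With probability at least $1-\delta$, for all $y\in Y$,

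$$\hat f(y)-\hat f(y^*)\ge\mu\|y-y^*\|_\infty-2\mu\theta_N\|y-y^*\|-2\Delta\ge\frac{\mu}{2\sqrt m}\|y-y^*\|-2\Delta.$$

Thus $\hat f$ is coercive on $Y$. At any of its minimizers the left-hand side is nonpositive, which gives the bound. □

When $\Delta>0$, a polynomial loss in $m$ is a property of SAA and not only of the proof. The next construction adapts that of Feldman [7].

THEOREM 2.2 *For every $m\ge4N$ there is a problem satisfying (1), with $\kappa=4$ and $f^*=1$, in which the SAA solution from $N$ samples is always unique and has expected cost at least $\frac1{12}(m/N)^{1/4}$.*

PROOF. Let $Y=\mathbb R^m$ and $M=2N$, and let $D$ be uniform on $\{1,\dots,M\}$. Let $S$ range over the nonempty subsets of $\{1,\dots,M\}$ of size at most $N$.

Choose unit vectors $a_S\in\mathbb R^{m-M}$ whose pairwise inner products are at most $\nu=4\sqrt{N/m}$ in absolute value. Normalized random sign vectors fail to have this property with probability at most $16^Ne^{-4N}<1$. Put

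$$R=(2\nu)^{-1/2},\qquad p_S=\big(Ra_S,\ \mathbb 1_S/\sqrt M\big)\in\mathbb R^m,$$

so that $|\langle p_S,p_{S'}\rangle|\le1$ for $S\ne S'$. Let $C_i$ be the convex hull of $0$ and the points $p_S$ with $i\in S$. Denote the last $M$ coordinates of $y$ by $t_1,\dots,t_M$, and their average by $\bar t$. For a small $\eta\in(0,1]$, define

$$F(y,i)=1+\tfrac12\operatorname{dist}(y,C_i)-\tfrac\eta2(t_i-\bar t).$$

This function is convex and $1$-Lipschitz. Its last term has mean zero, so $f^*=f(0)=1$.

We first check (1). Let $q_i=\sum_S\pi_{iS}\,p_S$ be the point of $C_i$ nearest to $y$, and let $\bar q=E[q_D]$. For nonnegative weights $\pi_S$ of total at most one, $\|\sum_S\pi_Sp_S\|^2$ differs from $\sum_S\pi_S^2\|p_S\|^2$ by at most $1$. Since $\pi_{iS}=0$ for at least half of the indices $i$, we have $(E[\pi_{DS}])^2\le\frac12E[\pi_{DS}^2]$. It follows that $\|\bar q\|^2\le1+\frac12(E\|q_D\|^2+1)$, and hence

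$$E\|y-q_D\|^2\ge\|y\|^2-2\|y\|\|\bar q\|+2\|\bar q\|^2-3\ge\tfrac12\|y\|^2-3.$$

Each distance $\|y-q_i\|$ is at most $\|y\|$, so $E\|y-q_D\|\ge\|y\|/2-3/\|y\|$. This gives $f(y)\ge\|y\|/4$ when $\|y\|\ge4$. For smaller $y$ the same inequality follows from $f\ge1$.

Now let $S$ be the set of sampled scenarios, and let $C=\bigcap_{i\in S}C_i$. By Hoffman's error bound for polyhedra [11], the sample average of the distances $\operatorname{dist}(y,C_i)$ is at least a positive constant times $\operatorname{dist}(y,C)$. There are finitely many possible samples. Hence, for small enough $\eta$, the SAA problem always reduces to maximizing the sample average of $t_D-\bar t$ over $C$.

In this linear function, the coefficient of $t_i$ is positive for $i\in S$ and negative otherwise. Its unique maximizer over the convex hull of $0$ and all the points $p_{S'}$ is therefore $p_S$, which belongs to $C$. Finally, $f(p_S)\ge R/4\ge\frac1{12}(m/N)^{1/4}$. □

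**3. Near-Optimal Solutions** We now show how to turn the SAA solution into one with arbitrarily small relative error.

**An overview of the algorithm and its analysis.** The unknown length $\rho$ is the scale below which Definition 2.1 gives no information. Theorem 2.1 brings us within $O(\sqrt m\,\rho)$ of $y^*$. We then solve the SAA problem again on new samples, with a penalty for moving away from the current point. Lemma 3.1 shows that this replaces the distance, measured in units of $\rho$, by roughly its square root. The number of samples it uses is logarithmic in that distance, so the contributions of $\log m$ form a geometric series. Once the distance is $O(\rho)$, Lemma 3.2 completes the task. Neither step needs an estimate of $\rho$.

LEMMA 3.1 *Let $A\ge4$, and let $x$ be a fixed point with $\|x-y^*\|\le A\rho$. Suppose that $\theta_N\le1/(16A)$. With probability at least $1-16\theta_N$, the function $\hat f(y)+\frac\mu2\|y-x\|$ attains its minimum over $Y$, and every minimizer is within distance $6\sqrt A\,\rho$ of $y^*$.*

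PROOF. Write $x-y^*=du$, where $d\ge0$ and $\|u\|=1$, and put $w=y-y^*$. Apply Lemma 2.3 with $v=0$ and with $v=\mu u$. With the stated probability,

$$\hat f(y)-\hat f(y^*)\ge\mu\langle u,w\rangle^+-2\mu\theta_N\|w\|-2\mu\rho\qquad\text{for all }y\in Y.$$

The penalized function is then coercive. Comparing a minimizer $y$ with $y^*$ gives

$$2\langle u,w\rangle^++\|w-du\|-d\le q,\qquad\text{where }\ q=4\theta_N\|w\|+4\rho.$$

Since $\|w-du\|\ge d-\langle u,w\rangle$, we get $\langle u,w\rangle\le q$. We also get $\|w-du\|\le d+q$, and squaring yields

$$\|w\|^2\le2d\langle u,w\rangle+2dq+q^2\le4dq+q^2.$$

The assumptions imply that

$$4dq\le\rho\|w\|+16A\rho^2\le\tfrac14\|w\|^2+(16A+1)\rho^2,\qquad q^2\le\tfrac1{128}\|w\|^2+32\rho^2.$$

Thus $\frac{95}{128}\|w\|^2\le(16A+33)\rho^2\le25A\rho^2$, and so $\|w\|\le6\sqrt A\,\rho$. □

The next lemma follows the method of Lawrence et al. [12]: estimate a radius by a norm-penalized SAA problem, and then optimize within that radius. We include a proof of the version that we need.

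LEMMA 3.2 *Let $x\in Y$, $\eta>0$, $0<\delta<1$ and $n=\lceil8\eta^{-2}\log(5/\delta)\rceil$. From $2n$ samples one can compute $\hat y\in Y$ such that $f(\hat y)\le f^*+12\eta\|x-y^*\|$ with probability at least $1-\delta$.*

PROOF. Form $\hat f$ from the first $n$ samples, let $x'$ minimize $\hat f(y)+3\eta\|y-x\|$ over $Y$, and put $R=\|x'-x\|$. For the analysis, let $z$ minimize $f(y)+6\eta\|y-x\|$ over $Y$, and put $s=\|z-x\|$ and $d=\|x-y^*\|$. Then $f(z)\le f^*+6\eta d$. If $s>0$, the point $z$ also minimizes $f(y)-\langle w,y\rangle$ over $Y$, where $w=6\eta(x-z)/s$.

Apply Fact 2.2 at $y^*$ and, if $s>0$, at $z$. By Fact 2.1(ii), both sample means of $\xi$ have norm at most $\eta$, except with probability $4\delta/5$. Assume that this holds.

At $y^*$ we obtain $\hat f(y)-\hat f(y^*)\ge-\eta\|y-y^*\|$ on $Y$. Hence $x'$ exists and $3\eta(R-d)\le\eta(R+d)$, that is, $R\le2d$. At $z$ we obtain

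$$6\eta(s-R)-\eta(s+R)\le\hat f(x')-\hat f(z)\le3\eta(s-R),$$

so $s\le2R$. Thus $z$ belongs to $Y'=\{y\in Y:\|y-x\|\le2R\}$. If $R=0$, we return $x$, which equals $z$.

Otherwise, run projected stochastic subgradient descent on $Y'$ with the remaining $n$ samples, starting from $y_1=x$ and using step size $2R/\sqrt n$. Return the average $\hat y$ of $y_1,\dots,y_n$. Telescoping $\|y_i-z\|^2$ gives

$$\sum_{i=1}^n\big(F(y_i,D^i)-F(z,D^i)\big)\le2R\sqrt n\le\eta Rn.$$

Each summand lies in $[-4R,4R]$ and has conditional mean $f(y_i)-f(z)$. By Fact 2.1(i) and convexity, $f(\hat y)\le f(z)+3\eta R$, except with probability $\exp(-n\eta^2/8)\le\delta/5$. Since $R\le2d$, the lemma follows. □

**3.1 An Algorithm** Fix $0<\epsilon\le1$ and $0<\delta<1$. Let $J=\lceil\log_2\log_2m\rceil$ and $A_j=36\,m^{2^{-j}}$. Each step below uses new samples. If one of the minimization problems has no solution, the algorithm returns an arbitrary point of $Y$.

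1. Let $x_0$ solve the SAA problem with $\lceil32\mu^{-2}\log(48m/\delta)\rceil$ samples.
2. For $j=0,\dots,J-1$, form $\hat f$ from $\lceil32\mu^{-2}\log(16A_j/\delta)\rceil$ samples, and let $x_{j+1}$ minimize $\hat f(y)+\frac\mu2\|y-x_j\|$ over $Y$.
3. Return the point $\hat y$ of Lemma 3.2, with $x=x_J$, $\eta=\epsilon\mu/1728$ and failure probability $\delta/3$.

THEOREM 3.1 *On every $(\lambda,\Delta)$-conic problem, the algorithm satisfies $f(\hat y)\le f^*+\epsilon\Delta/2$ with probability at least $1-\delta$. In particular, under (1), $f(\hat y)\le(1+\epsilon)f^*$ with probability at least $1-\delta$.*

PROOF. By Theorem 2.1, $\|x_0-y^*\|\le A_0\rho$ except with probability $\delta/3$.

Condition on a point $x_j$ with $\|x_j-y^*\|\le A_j\rho$. Since $A_{j+1}=6\sqrt{A_j}$, Lemma 3.1 gives $\|x_{j+1}-y^*\|\le A_{j+1}\rho$ except with probability $\delta/A_j$. The choice of $J$ implies that $A_{J-i}\ge36\cdot2^i$ for $1\le i\le J$, so these probabilities sum to at most $\delta/36$.

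Finally, $A_J\le72$. Except with a further probability $\delta/3$, Lemma 3.2 gives $f(\hat y)-f^*\le864\,\eta\rho=\epsilon\Delta/2$. Under (1), take $\Delta=2f^*$. □

Since $\sum_{j<J}\log A_j\le J\log36+2\log m$, we obtain the following count.

COROLLARY 3.1 *The total number of samples used by the algorithm is*

$$O\Big(\kappa^2\Big[\log m+\Big(\frac1{\epsilon^2}+\lceil\log_2\log_2m\rceil\Big)\log\frac2\delta\Big]\Big).$$

The bound involves neither the size of $Y$, nor the location of the apex, nor the value of $f^*$. In a particular family of models, $\kappa$ may of course grow with $m$.

The term $\log m$ arises because the cone is assumed only in expectation. Suppose that each scenario satisfies $F(y,D)\ge\lambda\|y-c(D)\|$ for an observable $c(D)$, as in the newsvendor problem. The projection of one sample $c(D)$ onto $Y$ then has expected distance at most $f^*/\lambda$ from $y^*$. For a fixed confidence level, Lemma 3.2 alone then gives a bound free of $m$.

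**4. Lower Bounds** The results of this section apply to every algorithm, randomized or not, that knows $F$, $Y$ and $\lambda$. The first shows that the dependence on $m$ remains even for very weak guarantees.

LEMMA 4.1 *Let $\kappa\ge3$ and $m\ge\kappa^2$, and put $b=\lfloor\kappa^2/3\rfloor$ and $n=\lfloor\log m/(2\log\kappa)\rfloor$. Consider an algorithm that uses $N\le(b-1)n$ samples. For every $K\ge1$ and $\zeta\ge0$, there is a problem satisfying (1), with a sharp minimizer and $f^*=\zeta$, on which $Pr(f(\hat y)\le Kf^*)\le K\kappa\zeta$.*

PROOF. Let $H$ be the $n$th exterior power of $\mathbb R^{bn}$, with its standard inner product. Its dimension is $\binom{bn}{n}\le(3b)^n\le m$, so we may regard it as a subspace of $Y=\mathbb R^m$. For a unit vector $a\in\mathbb R^{bn}$, let $T_a$ be contraction with $a$:

$$T_a(x_1\wedge\dots\wedge x_n)=\sum_{i=1}^n(-1)^{i-1}\langle a,x_i\rangle\,x_1\wedge\dots\wedge x_{i-1}\wedge x_{i+1}\wedge\dots\wedge x_n.$$

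Using an orthonormal basis that contains $a$, we see that $\|T_a\|\le1$. Using the coordinate basis, we see that $\sum_l\|T_{e_l}x\|^2=n\|x\|^2$ for $x\in H$.

Let $a$ be a normalized random sign vector, and put $Z=\|T_ax\|$. Then $E[Z^2]=\|x\|^2/b$, and expanding the fourth moment gives $E[Z^4]\le3(E[Z^2])^2$. By Hölder's inequality, $E[Z]\ge\|x\|/\sqrt{3b}\ge\lambda\|x\|$.

For $c\in H$, let the scenario be $D=(a,t)$ with $t=T_ac$. Write $y=(y',y'')\in H\oplus H^\perp$, and define

$$F(y,D)=\zeta+\big(\|T_ay'-t\|^2+\|y''\|^2\big)^{1/2}.$$

This function is convex and $1$-Lipschitz. By Jensen's inequality, $f(y)\ge\zeta+\lambda\|y-c\|$, with equality at $c$.

Now draw $c$ from the standard Gaussian distribution on $H$, and condition on $a^1,\dots,a^N$. Since $N\le bn-n$, there are orthonormal vectors $x_1,\dots,x_n$ orthogonal to every $a^i$. The unit vector $x=x_1\wedge\dots\wedge x_n$ lies in the kernel of every $T_{a^i}$. Consequently, $\langle c,x\rangle$ is a standard normal variable, independent of everything that the algorithm sees.

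The event $f(\hat y)\le K\zeta$ requires $|\langle\hat y-c,x\rangle|\le K\kappa\zeta$. This has probability at most $K\kappa\zeta$, because the normal density is below $1/2$. The same bound therefore holds for some fixed $c$. □

LEMMA 4.2 *Let $\kappa\ge3$, $\epsilon\le1/2$ and $\delta<1/4$. An algorithm that achieves relative error $\epsilon$ with probability $1-\delta$ on all problems satisfying (1) needs $N\ge\frac{\kappa^2}{12\epsilon^2}\log\frac1{4\delta}$ samples.*

PROOF. Let $Y$ be the segment from $-e_1$ to $e_1$, and let $F(y,D)=2\lambda+Dy_1$. Here $D\in\{-1,1\}$ has mean either $p$ or $-p$, where $p=2\epsilon\lambda\le1/3$. In both cases $f(y)\ge\lambda\ge\lambda\|y\|$ on $Y$, and $f^*=2\lambda(1-\epsilon)$.

Relative error $\epsilon$ implies $f(\hat y)<2\lambda$, so the sign of $\hat y_1$ identifies the distribution. The Kullback–Leibler divergence between the two distributions is $p\log\frac{1+p}{1-p}\le3p^2$. Any test based on $N$ samples thus errs with probability at least $\frac14\exp(-3Np^2)$ under one of them [22, Theorem 2.2]. □

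THEOREM 4.1 *Let $\kappa\ge3$, $m\ge2$ and $\epsilon\le1/2$. Let $N^*$ be the least number of samples with which relative error $\epsilon$ can be guaranteed, with probability $7/8$, on all problems satisfying (1). There are absolute constants $c_1,c_2>0$ such that*

$$c_1\kappa^2\Big(\frac{\log m}{\log\kappa}+\frac1{\epsilon^2}\Big)\le N^*\le c_2\kappa^2\Big(\log m+\frac1{\epsilon^2}\Big).$$

PROOF. The upper bound follows from Theorem 3.1 and Corollary 3.1. If $m\ge\kappa^2$, the lower bound follows from Lemmas 4.1 and 4.2. Otherwise $\log m/\log\kappa<2$, and Lemma 4.2 is enough. □

The two bounds agree when $\kappa$ is fixed, and also when $\log m\le\epsilon^{-2}$. We do not know whether the factor $\log\kappa$ belongs in the remaining range. Lemma 4.1 with $\zeta=0$ also shows that, for finding sharp minimizers exactly, SAA is within a factor $O(\log\kappa)$ of the best possible algorithm.

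**5. General Norms** Multi-item costs are often Lipschitz and sharp in the $\ell_1$ norm, and converting to the Euclidean norm would inflate $\kappa$. We therefore extend the exactness theorem. In this section, Lipschitz continuity and sharpness refer to a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

For $\gamma\ge1$, call the dual norm *$\gamma$-smooth* if it has a gradient $j(z)$ at each $z\ne0$, and

$$\|z+k\|_*^2\le\|z\|_*^2+2\|z\|_*\langle k,j(z)\rangle+\gamma\|k\|_*^2\qquad\text{for all }k.$$

For $q\ge2$, the $\ell_q$ norm is $(q-1)$-smooth.

THEOREM 5.1 *Suppose that the dual norm is $\gamma$-smooth and that $y^*$ is sharp. If $N\ge32\gamma\mu^{-2}\log(16m/\delta)$, then $y^*$ is the unique SAA solution with probability at least $1-\delta$.*

PROOF. Repeat Section 2.1, measuring the vectors $u$, $\xi$, $k_u$, $z_i$ and $v$ in the dual norm, and setting $\theta_N=\exp(-N\mu^2/(32\gamma))$. Lemma 2.1 is unchanged.

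In Lemma 2.2, take $j_i=j(z_{i-1})$, and choose $u_i$ within dual distance $1/2$ of $z_{i-1}/r_{i-1}$. If $z_{i-1}=0$, use a fixed dual unit vector for both choices. Since $\|j(z)\|=1$ and $\langle z,j(z)\rangle=\|z\|_*$, we again have $\langle u_i,j_i\rangle\ge1/2$. The last term of (3) is multiplied by $\gamma$, and taking $a=200\gamma/\lambda$ compensates for this. The conclusion becomes $r_n\le r_0\exp(-N\lambda^2/(6400\gamma))\le N\mu\theta_N$.

By [15, Theorem 3.5], Fact 2.1(ii) holds in the dual norm with $8\gamma n$ in place of $8n$. Lemma 2.3 then follows as before.

Finally, Auerbach's lemma provides dual unit vectors $v_1,\dots,v_m$ with $\max_l|\langle v_l,w\rangle|\ge\|w\|/m$ for all $w$. Apply Lemma 2.3 to the vectors $\pm\mu v_l$. With probability at least $1-\delta$,

$$\hat f(y)-\hat f(y^*)\ge\mu\Big(\frac1m-2\theta_N\Big)\|y-y^*\|\qquad\text{for all }y\in Y,$$

and the coefficient on the right is positive. □

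For $q=\max(2,\log m)$, the norm dual to $\ell_q$ is within a factor $e$ of $\ell_1$. Hence $O(\kappa^2\log m\,\log(m/\delta))$ samples suffice in the $\ell_1$ norm.

Some condition on the norm is necessary. Take $Y=\mathbb R^m$ and $F(y,D)=\frac23\langle D,y\rangle+\frac13\|y\|_\infty$, with $D$ uniform on the vectors $\pm e_l$. The origin is sharp in the $\ell_\infty$ norm, with $\kappa=3$. The SAA problem is unbounded whenever more than half of the samples use a coordinate that no other sample uses. By Markov's inequality, this happens with probability at least $1-2N/m$.
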